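\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\newcommand{\ind}{\mathbb{I}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{S-shaped Utility with VaR Constraint and Partial Information: A Short Proof of the Critical Wealth Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Davey and Zheng show that a critical initial wealth decides the solvability of S-shaped utility maximization with an unobservable two-point drift and a VaR floor below the reference point. We give a short, self-contained proof, with no concavification, no filtering equation and no division into regimes. The VaR multiplier only moves a cut-off in a fixed payoff function, so the problem reduces to one monotone equation. The proof is for strategies with nonnegative wealth and covers every bounded prior not concentrated at the interest rate. Above the critical wealth the optimal payoff is unique, and so is the multiplier if the permitted shortfall probability is positive. If that probability is zero, the multipliers form a half-line or do not exist.
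\end{abstract}

\section{Introduction}

An investor with the S-shaped utility of \cite{KT} gambles when facing losses, and a value at risk (VaR) constraint limits how often the gamble may fail. \cite{ZDZ} study this problem when the stock drift is unobservable and takes two values. Their main result, Theorem 3.1, identifies a critical initial wealth. Below it the problem is infeasible, at it only one payoff is available, and above it there is an optimal payoff with a unique Lagrange multiplier. Their proof relies on the filtering equation, a change of measure, the concavification principle of \cite{rei13}, and the concave envelopes computed by \cite{dong20}. It distinguishes three regimes, defined through the unknown budget multiplier, and goes through all three for each of the three assertions.

Related problems with full information are also solved regime by regime. \cite{basak01} treat concave utility by pointwise maximization of a Lagrangian and find that the floor is given up beyond a quantile of the state price density. \cite{NS} and \cite{CSZ} carry the pointwise method over to nonconcave objectives. The latter paper is the closest to ours in method. For a utility of the form $U((x-D)^+)$ it states the same critical wealth, uses the monotonicity of the conjugate of the concave branch (Lemma 3.1), and obtains three forms of the solution when the floor is at most $D$ (Theorem 4.2). \cite{LLW} combine concavification with quantiles for a manager paid in options. They find nine regimes, three of them with the floor below the strike, and afterwards collect them into one formula.

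In this paper we show that the regimes need never be separated. We optimize once over all wealth levels at or above the floor, without asking whether the optimum is the floor itself or lies on the concave branch. This gives a nonincreasing function $J$ that does not depend on the VaR multiplier. The multiplier only selects the price $k$ at which the payoff drops from $J$ to zero, and complementary slackness becomes
\[
k=\max\{c,qy\},
\]
where $c$ is the unconstrained cut-off, $q$ is a quantile of the state price density and $y$ is the budget multiplier. One application of the intermediate value theorem then finds $y$. No envelope or tangent point is computed, and the multiplier is nonnegative by construction.

The other ingredients are classical. The formula for the state price density is that of Bayesian portfolio choice, see \cite{lak95} and \cite{KZ}. The verification inequality is that of \cite{basak01}. The critical wealth comes from the Neyman--Pearson argument of quantile hedging, see \cite{FL} and \cite{SC}. We prove each of them, and use only textbook facts without proof.

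Two points in the statement of \cite{ZDZ} need correcting, whatever the proof. Admissible wealth must be allowed to reach zero, because the optimal payoffs can vanish. Also, a unique finite multiplier exists only if the permitted shortfall probability is positive. Our theorem includes the zero case and describes all its multipliers, see Remark \ref{rem_corr}.

Section \ref{sec_model} reduces the model to a static problem and solves the pointwise maximization. Section \ref{sec_main} proves the theorem and matches it with the original formulation. Section \ref{sec_algo} gives the resulting algorithm and a numerical check, and Section \ref{sec_conc} sums up.

\section{Model and Equivalent Problem}\label{sec_model}

Fix a horizon $T>0$, an interest rate $r$ and a volatility $\sigma>0$. The stock price follows
\[
dS(t)=\mu S(t)\,dt+\sigma S(t)\,dW(t),
\]
where $W$ is a Brownian motion and $\mu$ is a bounded random variable, independent of $W$, with $\P(\mu\neq r)>0$. In \cite{ZDZ}, $\mu$ equals $\mu^h$ with probability $p\in(0,1)$ and $\mu^l<\mu^h$ otherwise. The investor sees only the augmented filtration $\mathbb F^S=(\mathcal F^S_t)$ of $S$. If the amount $\Pi(t)$ is held in the stock, wealth evolves as
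\[
dX(t)=rX(t)\,dt+\Pi(t)\big((\mu-r)\,dt+\sigma\,dW(t)\big),\qquad X(0)=x_0>0.
\]
We call $\Pi$ \emph{admissible} if it is $\mathbb F^S$-progressive, $\int_0^T\Pi(t)^2dt<\infty$ a.s., and $X\geq0$.

The utility, with reference point $\theta>0$, is
\[
U(x)=\begin{cases}-U_2(\theta-x),&0\leq x<\theta,\\ U_1(x-\theta),&x\geq\theta.\end{cases}
\]
Here $U_1,U_2$ are continuous, strictly increasing and strictly concave on $[0,\infty)$, are $C^1$ on $(0,\infty)$, and vanish at $0$. Moreover,
\[
U_1(\infty)=\infty,\qquad U_1'(0+)=\infty,\qquad U_1'(\infty)=0,\qquad \limsup_{x\to\infty}\frac{xU_1'(x)}{U_1(x)}<1.
\]
We write $I_1=(U_1')^{-1}$. As in \cite{ZDZ}, we fix a floor $L\in(0,\theta)$ and a shortfall probability $\varepsilon\in[0,1]$, and consider
\begin{equation}\label{problem}
\text{maximize }\E[U(X(T))]\text{ over admissible }\Pi\text{ with }\P(X(T)\geq L)\geq1-\varepsilon.
\end{equation}

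\subsection{State price density and static formulation}

Let $\kappa=(\mu-r)/\sigma$ and $B(t)=W(t)+\kappa t$, and set
\[
\ell(b)=\E\big[e^{\kappa b-\kappa^2T/2}\big]\quad(b\in\R),\qquad
\xi=\frac{e^{-rT}}{\ell(B(T))},\qquad
\bar\xi=\frac{e^{-rT}}{\inf\ell}\in(0,\infty].
\]
A \emph{payoff} is a nonnegative $\mathcal F^S_T$-measurable random variable $Z$, and its \emph{cost} is $\E[\xi Z]$.

\begin{proposition}\label{market}
(a) Every admissible terminal wealth costs at most $x_0$, and every payoff of cost $x_0$ is an admissible terminal wealth.

(b) $\E[\xi]<\infty$, and $\E[\xi^{-n}]<\infty$ for all $n>0$.

(c) The law of $\xi$ has no atoms, and $t\mapsto\P(\xi<t)$ is a strictly increasing bijection from $[0,\bar\xi]$ onto $[0,1]$.
\end{proposition}

\begin{proof}
Since $S(t)=S(0)e^{\sigma B(t)+(r-\sigma^2/2)t}$, the process $B$ generates $\mathbb F^S$. By the Cameron--Martin formula, the law of $B$ given $\kappa$ has density $w\mapsto e^{\kappa w(T)-\kappa^2T/2}$ with respect to Wiener measure. Its unconditional law thus has density $\ell(w(T))$, and $B$ is a Brownian motion under $d\tilde\P=e^{rT}\xi\,d\P$.

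(a) We have $d(e^{-rt}X)=e^{-rt}\sigma\Pi\,dB$. So $e^{-rt}X$ is a nonnegative $\tilde\P$-local martingale, hence a supermartingale, and $\E[\xi X(T)]\leq x_0$. Conversely, if $Z$ costs $x_0$, the martingale representation theorem gives $\tilde\E[e^{-rT}Z\mid\mathcal F^S_t]=x_0+\int_0^t\eta\,dB$ with $\int_0^T\eta^2dt<\infty$ a.s. Take $\Pi=e^{rt}\eta/\sigma$.

(b) We have $\E[\xi]=e^{-rT}$. If $|\kappa|\leq K$, then $\ell(B(T))\leq e^{K|W(T)|+K^2T}$, which has all moments.

(c) As $\ell''>0$, the function $\ell$ is unbounded and takes each value at most twice. As $B(T)$ has a positive density, $\xi$ has no atoms, lies in $(0,\bar\xi)$ a.s., and falls in each open subinterval with positive probability.
\end{proof}

Call a payoff $Z$ \emph{feasible} if $\E[\xi Z]\leq x_0$ and $\P(Z\geq L)\geq1-\varepsilon$. By (a), it suffices to maximize $\E[U(Z)]$ over feasible payoffs and to check that the maximizer costs exactly $x_0$.

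\subsection{The multiplier as a cut-off}

For $\lambda\geq0$ let $U_\lambda(x)=U(x)+\lambda\ind_{\{x\geq L\}}$. For $y>0$ define
\begin{equation}\label{G}
G(y)=\min_{x\geq L}\{xy-U(x)+U(0)\},
\end{equation}
and let $J(y)$ be the smallest minimizer. Thus $G(y)$ is the net loss from meeting the floor, compared with holding nothing, when wealth has price $y$. The floor is worth meeting when this loss is less than the reward $\lambda$.

\begin{proposition}\label{cutoff}
(a) $G$ is an increasing bijection from $(0,\infty)$ onto $\R$. We write $c=G^{-1}(0)$.

(b) $J$ is nonincreasing, it is strictly decreasing near $0$, and $J(0+)=\infty$. For some $C>0$ and $m>1$,
\begin{equation}\label{Jbound}
L\leq J(y)\leq L+(C/y)^m,\qquad y>0.
\end{equation}

(c) Let $\lambda\geq0$ and $k=G^{-1}(\lambda)$. Then
\begin{equation}\label{xstar}
x^{*,\lambda}(y):=J(y)\,\ind_{\{y<k\}}
\end{equation}
maximizes $U_\lambda(x)-xy$ over $x\geq0$. For all but countably many $y$, this maximizer and the minimizer in \eqref{G} are unique.
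\end{proposition}

\begin{proof}
There is $\gamma\in(0,1)$ such that $xU_1'(x)\leq\gamma U_1(x)$ for large $x$, so $x^{-\gamma}U_1(x)$ is eventually nonincreasing (as in \citealp{KS}). Since $U$ is continuous, and differentiable at $L$, there is $C>0$ with
\begin{equation}\label{growth}
U(x)-U(L)\leq C(x-L)^\gamma,\qquad x\geq L.
\end{equation}
Any $x$ that does at least as well as $L$ in \eqref{G} satisfies $y(x-L)\leq C(x-L)^\gamma$. Hence $G$ and $J$ are well defined, and \eqref{Jbound} holds with $m=1/(1-\gamma)$.

(a) $G$ is a minimum of affine functions with slopes at least $L$. So it is concave, continuous and strictly increasing, and $G(\infty)=\infty$. Since $U$ is unbounded above, $G(0+)=-\infty$.

(b) Every minimizer in \eqref{G} is a supergradient of the concave function $G$ at $y$. So $J$ is nonincreasing, and the minimizer is unique outside the countable set where $G$ has no derivative. As $y\downarrow0$ we have $U(J(y))\geq U(0)-G(y)\to\infty$, so $J(y)\to\infty$. Once $J(y)>\theta$, the first-order condition gives $J(y)=\theta+I_1(y)$, which is strictly decreasing.

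(c) Let $h(x)=U_\lambda(x)-U(0)-xy$. Since $U$ is strictly convex on $[0,L]$ and $\lambda\geq0$, we have $h(x)<\max\{h(0),h(L)\}$ for $0<x<L$. It remains to compare $h(0)=0$ with $\max_{x\geq L}h(x)=h(J(y))=G(k)-G(y)$, which has the sign of $k-y$.
\end{proof}

\section{Main Results}\label{sec_main}

The multipliers sought in \cite{ZDZ} are the pairs $(y,\lambda)\in(0,\infty)\times[0,\infty)$ for which $Z=x^{*,\lambda}(y\xi)$ satisfies
\begin{equation}\label{system}
\E[\xi Z]=x_0,\qquad \P(Z\geq L)\geq1-\varepsilon,\qquad \lambda\big(\P(Z\geq L)-1+\varepsilon\big)=0.
\end{equation}
We put $G(\infty)=\infty$ and identify payoffs that are a.s.\ equal.

\begin{theorem}\label{main}
In the model of Section \ref{sec_model}, with $x_0>0$, $0<L<\theta$ and $\varepsilon\in[0,1]$, let $q\in[0,\bar\xi]$ solve $\P(\xi<q)=1-\varepsilon$, and set
\[
\hat x_\varepsilon=L\,\E[\xi\ind_{\{\xi<q\}}],\qquad
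Z_y=J(y\xi)\,\ind_{\{\xi<\max\{c/y,\,q\}\}}\quad(y>0).
\]
\begin{enumerate}
\item If $x_0>\hat x_\varepsilon$, then $\E[\xi Z_y]=x_0$ has a unique root $y^*$, and $Z_{y^*}$ is the unique optimal terminal wealth for \eqref{problem}. Let
\[
\lambda^*=G(\max\{c,qy^*\}).
\]
For $\varepsilon>0$, the pair $(y^*,\lambda^*)$ is the unique solution of \eqref{system}. For $\varepsilon=0$, the solutions are the pairs $(y^*,\lambda)$ with $\lambda^*\leq\lambda<\infty$. Every solution has $x^{*,\lambda}(y^*\xi)=Z_{y^*}$.
\item If $x_0=\hat x_\varepsilon$, then $L\ind_{\{\xi<q\}}$ is the only feasible terminal wealth, and so it is optimal.
\item If $x_0<\hat x_\varepsilon$, then no admissible strategy meets the VaR constraint.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1--3 prove assertion 1, and Step 4 proves assertions 2 and 3.

\emph{Step 1: eliminating $\lambda$.} Fix $y>0$ and write $\lambda=G(k)$ with $k\geq c$. By \eqref{xstar}, $Z=x^{*,\lambda}(y\xi)$ reaches $L$ exactly when $\xi<k/y$. By Proposition \ref{market}(c), the VaR constraint therefore says $k\geq qy$. For $\varepsilon>0$ it binds exactly when $k=qy$, while $\lambda=0$ exactly when $k=c$. So the last two conditions in \eqref{system} are equivalent to
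\[
k=\max\{c,qy\}.
\]
For $\varepsilon=0$ they are equivalent to $k\geq\max\{c,qy\}$, and $\xi<q$ a.s. Either way they give $Z=Z_y$, and what remains of \eqref{system} is the equation $f(y):=\E[\xi Z_y]=x_0$.

\emph{Step 2: solving for $y$.} By \eqref{Jbound} and Proposition \ref{market}(b), $f$ is finite. Both factors of $Z_y$ are nonincreasing in $y$, and by Proposition \ref{cutoff}(b),
\[
Z_y\uparrow\infty\quad\text{as }y\downarrow0,\qquad Z_y\downarrow L\ind_{\{\xi<q\}}\quad\text{as }y\uparrow\infty.
\]
For $y<y'$ we have $Z_y>Z_{y'}$ whenever $\xi$ is small enough, an event of positive probability. At each fixed $y$ the map $y\mapsto Z_y$ is a.s.\ continuous, since $J$ has at most countably many jumps and $\xi$ has no atoms. By monotone convergence, $f$ is a continuous, strictly decreasing bijection from $(0,\infty)$ onto $(\hat x_\varepsilon,\infty)$. This gives a unique $y^*$ and, with Step 1, all the claims about \eqref{system}.

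\emph{Step 3: optimality.} The payoff $Z^*=Z_{y^*}$ is feasible and costs $x_0$. Also $U(Z^*)$ is integrable, by \eqref{Jbound}, \eqref{growth} and Proposition \ref{market}(b). For any feasible $Z$, Proposition \ref{cutoff}(c) gives
\[
U(Z)-U(Z^*)\leq y^*\xi(Z-Z^*)+\lambda^*\big(\ind_{\{Z^*\geq L\}}-\ind_{\{Z\geq L\}}\big).
\]
(For $\varepsilon=0$, omit the last term: then $Z\geq L$, and this is the definition of $Z^*=J(y^*\xi)$.) The right side is integrable with mean at most zero, by feasibility of $Z$ and complementary slackness. Since $\xi$ has no atoms, the inequality is a.s.\ strict on $\{Z\neq Z^*\}$. Hence $\E[U(Z)]<\E[U(Z^*)]$ unless $Z=Z^*$.

\emph{Step 4: the critical wealth.} Let $Z$ be feasible and $D=\ind_{\{Z\geq L\}}-\ind_{\{\xi<q\}}$. Then
\[
x_0-\hat x_\varepsilon\ \geq\ \E[\xi Z]-\hat x_\varepsilon\ =\ \E\big[\xi(Z-L\ind_{\{Z\geq L\}})\big]+L\,\E[(\xi-q)D]+Lq\,\E[D].
\]
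(For $\varepsilon=0$ we have $D=0$, and the last two terms are omitted.) The first two integrands on the right are nonnegative, and $\E[D]\geq0$ is the VaR constraint. So $x_0\geq\hat x_\varepsilon$. If $x_0=\hat x_\varepsilon$, both integrands vanish a.s. As $\xi\neq q$ a.s., this gives $D=0$ and $Z=L\ind_{\{\xi<q\}}$. That payoff is indeed feasible and costs $x_0$.
\end{proof}

The following remarks compare Theorem \ref{main} with Theorem 3.1 of \cite{ZDZ}. They are not used in the proof.

\begin{remark}[Notation]
For the two-point prior let $\kappa_l<\kappa_h$ be the values of $\kappa$. In that paper $W^Q(t)=B(t)-\kappa_lt$, $\phi=p/(1-p)$ and $F(T)=d\P/dQ$. Substituting in its definition (3.8) of $H(T)$ gives
\[
(1+\phi)H(T)=\frac{e^{-rT}}{(1-p)e^{\kappa_lB(T)-\kappa_l^2T/2}+p\,e^{\kappa_hB(T)-\kappa_h^2T/2}}=\xi.
\]
So its event $\{H(T)<H^*_\varepsilon\}$ is a.s.\ $\{\xi<q\}$, and the two critical wealth levels coincide. That paper defines $x^{*,\lambda}$ through the concave envelope of $U_\lambda$. A function and its concave envelope have the same affine majorants, hence the same conjugate $V(y)=\sup_{x\geq0}\{U_\lambda(x)-xy\}$. Maximizers for both equal $-V'(y)$ outside a countable set, so the two definitions of $x^{*,\lambda}(y\xi)$ agree a.s.
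\end{remark}

\begin{remark}[The three regimes]
Since $U$ is strictly convex on $[L,\theta]$, $J(y)$ is either $L$ or $\theta+I_1(y)$. By Proposition \ref{cutoff}(b), it switches from the second to the first at a single point $\tilde c$. The numbers $c$ and $\tilde c$ are the slopes of the tangents to the concave branch from $(0,U(0))$ and $(L,U(L))$. Cases I, II and III of \cite{ZDZ} are $qy^*\leq c$, $c<qy^*\leq\tilde c$ and $qy^*>\tilde c$.
\end{remark}

\begin{remark}[Meaning of uniqueness]
Suppose only that $x^{*,\lambda}(y\xi)$ is optimal and $x_0>\hat x_\varepsilon$. Then it equals $Z^*$, and small values of $\xi$ force $y=y^*$. If $\P(Z^*\geq L)<1$, the equation $\P(\xi<k/y^*)=\P(Z^*\geq L)$ determines $k$, so $\lambda=\lambda^*$ even without assuming \eqref{system}. If $Z^*\geq L$ a.s., raising $\lambda$ leaves the payoff unchanged, so uniqueness can only refer to solutions of \eqref{system}.
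\end{remark}

\begin{remark}[Two corrections]\label{rem_corr}
First, \cite{ZDZ} take as controls the square-integrable proportions $\pi=\Pi/X$. Read literally, this makes wealth a strictly positive stochastic exponential and excludes their own solutions, such as $L\ind_{\{\xi<q\}}$ for $0<\varepsilon<1$. Our class contains theirs, and it is the one supplied by the martingale representation that they invoke.

Second, their assertion of a unique multiplier fails at $\varepsilon=0$, where $q=\bar\xi$. For the two-point prior, $\bar\xi<\infty$ exactly when $\mu^l\leq r\leq\mu^h$. In that case every $\lambda\geq\lambda^*$ is a multiplier, and otherwise no finite $\lambda$ is. In both cases the optimal payoff is $J(y^*\xi)$, as stated in their Remark 3.2.
\end{remark}

\section{Algorithm and Numerical Example}\label{sec_algo}

Theorem \ref{main} replaces the three successive trials of the Lagrange algorithm in \cite{ZDZ} by one root search.
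\begin{itemize}
\item[Step 0] Compute $q$ and $\hat x_\varepsilon$. If $x_0\leq\hat x_\varepsilon$, apply assertion 2 or 3.
\item[Step 1] Otherwise solve $\E[\xi Z_y]=x_0$ by bisection, and return $Z_{y^*}$ and $G(\max\{c,qy^*\})$.
\end{itemize}
As a check on the formula for $\lambda^*$, take their example: $T=1$, $r=0.05$, $\sigma=0.2$, $\theta=1.5$, $L=0.9$, $x_0=1$, $U_1(x)=\sqrt x$, $U_2(x)=x^{0.3}$ and $\E[\mu]=0.07$. We take $\mu^l=0.03$ and $\mu^h=0.1$, the endpoints of their drift grid. Then
\[
G(k)=\min\Big\{0.9k+0.6^{0.3},\ 1.5k-\frac1{4k}\Big\}-1.5^{0.3}.
\]
Inserting the values of $y^*$ reported in their Table 1 reproduces their multipliers. At $\varepsilon=0$ the reported value is the smallest multiplier.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$\varepsilon$ & $q$ & reported $y^*$ & $G(\max\{c,qy^*\})$ & reported $\lambda^*$\\ \hline
0 & 1.1381 & 1.885 & 1.659 & 1.659\\
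0.1 & 1.0675 & 1.794 & 1.452 & 1.452\\
0.35 & 0.9971 & 1.216 & 0.483 & 0.483\\ \hline
\end{tabular}
\end{center}

\section{Conclusions}\label{sec_conc}

When the floor lies below the reference point, the VaR multiplier only moves a cut-off. The candidate payoffs then form one monotone family, whose cost falls continuously from infinity to the critical wealth. The market enters only through Proposition \ref{market}. The same proof therefore gives the theorem for every bounded prior not concentrated at $r$, which answers, for such priors, the question in the conclusions of \cite{ZDZ}. Unbounded priors and floors $L\geq\theta$ lie outside their theorem and are not treated here.

\begin{thebibliography}{99}

\bibitem[Basak and Shapiro(2001)]{basak01}
Basak, S., Shapiro, A. (2001). Value-at-risk-based risk management: optimal policies and asset prices. Review of Financial Studies, 14(2), 371--405.

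\bibitem[Chen et al.(2020)]{CSZ}
Chen, A., Stadje, M., Zhang, F. (2020). On the equivalence between Value-at-Risk and Expected Shortfall in non-concave optimization. arXiv:2002.02229, version of August 2020.

\bibitem[Dong and Zheng(2020)]{dong20}
Dong, Y., Zheng, H. (2020). Optimal investment with S-shaped utility and trading and Value at Risk constraints: An application to defined contribution pension plan. European Journal of Operational Research, 281(2), 341--356.

\bibitem[F\"ollmer and Leukert(1999)]{FL}
F\"ollmer, H., Leukert, P. (1999). Quantile hedging. Finance and Stochastics, 3(3), 251--273.

\bibitem[Kahneman and Tversky(1979)]{KT}
Kahneman, D., Tversky, A. (1979). Prospect theory: An analysis of decision under risk. Econometrica, 47(2), 263--291.

\bibitem[Karatzas and Zhao(2001)]{KZ}
Karatzas, I., Zhao, X. (2001). Bayesian adaptive portfolio optimization. In Option Pricing, Interest Rates and Risk Management, Cambridge University Press, 632--669.

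\bibitem[Kramkov and Schachermayer(1999)]{KS}
Kramkov, D., Schachermayer, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. Annals of Applied Probability, 9(3), 904--950.

\bibitem[Lakner(1995)]{lak95}
Lakner, P. (1995). Utility maximization with partial information. Stochastic Processes and their Applications, 56(2), 247--273.

\bibitem[Li et al.(2026)]{LLW}
Li, W., Lyu, H., Wei, P. (2026). Non-concave corporate management with option incentives under Value-at-Risk constraint. arXiv:2608.05623.

\bibitem[Nguyen and Stadje(2020)]{NS}
Nguyen, T., Stadje, M. (2020). Nonconcave optimal investment with Value-at-Risk constraint: An application to life insurance contracts. SIAM Journal on Control and Optimization, 58(2), 895--936.

\bibitem[Reichlin(2013)]{rei13}
Reichlin, C. (2013). Utility maximization with a given pricing measure when the utility is not necessarily concave. Mathematics and Financial Economics, 7(4), 531--556.

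\bibitem[Spivak and Cvitani\'c(1999)]{SC}
Spivak, G., Cvitani\'c, J. (1999). Maximizing the probability of a perfect hedge. Annals of Applied Probability, 9(4), 1303--1328.

\bibitem[Zhu et al.(2025)]{ZDZ}
Zhu, D., Davey, A., Zheng, H. (2025). S-shaped utility maximization with VaR constraint and partial information. arXiv:2506.10103. Statements and numbering refer to this preprint.

\end{thebibliography}
\end{document}
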